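\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathbb P}
\newcommand{\normal}{\mathsf N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{Non-Linear Feature Learning in the Lazy Regime\\ of Fully Trained Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

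\begin{document}
\maketitle

\begin{abstract}
Lazy training is usually regarded as the opposite of feature learning. We prove that the two occur together. Consider a two-layer network of width $N$ with output scale $N^{-1/2-\alpha}$, $0<\alpha<1/2$, whose first layer is trained by gradient flow, when the width, dimension and sample size are proportional. We show that the flow reaches zero loss, that its tangent kernel is asymptotically constant, and that the network makes the same, asymptotically affine, predictions as kernel regression. Nevertheless, its hidden layer acquires one explicit polynomial feature of each degree up to $\lfloor 1/(1-2\alpha)\rfloor$. We find the limiting training and test errors of ridge regression on this hidden layer for every $\alpha$ and every training time, including infinite time. For single-index targets with linear and quadratic components, refitting the last layer on a fresh sample can outperform every kernel method if and only if $\alpha\ge1/4$. Refitting the converged network on its own training sample never does.
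\end{abstract}

\section{Introduction}

Theories of wide neural networks distinguish two regimes. In the \emph{lazy} regime the weights barely move, and the network behaves as a kernel method with the neural tangent kernel (NTK) \cite{JGH,COB}. In the \emph{feature learning} regime the hidden representation adapts to the task. For two-layer networks of width $N$, the output scales $N^{-1/2-\alpha}$ interpolate between the NTK scaling $\alpha=0$ and the mean-field scaling $\alpha=1/2$. When $N\to\infty$ with the data fixed, every $\alpha<1/2$ is lazy, and pretraining gives no benefit to a new last layer \cite{YH,Kar}.

Precise descriptions of learned features are available when the width, dimension and sample size are proportional, but they concern one or two gradient steps. In particular, Moniri, Lee, Hassani and Dobriban \cite{MLHD} found that a single step of size $n^\alpha$ adds polynomial spikes to the feature matrix, with a new degree appearing at each of $\alpha=\frac14,\frac13,\frac38,\dots$. Their step leaves the output of the network asymptotically unchanged, so it fits none of the data. It serves as a proxy for training, which reuses the same samples until the residual vanishes. This leads to the following questions:

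\begin{quote}
\emph{Which features does the hidden layer contain once the network has been trained to zero loss? Does a network that predicts like a kernel method have a representation that is no better than a kernel? What error does a new last layer achieve?}
\end{quote}

\paragraph{Main Contributions.} We answer these questions for every $\alpha\in(0,1/2)$.
\begin{itemize}
\item Gradient flow converges to zero loss, and it is lazy in each of the usual senses: the neurons move by $o(1)$, the tangent kernel changes by $o(1)$ in operator norm, and the trained function is the NTK predictor (Theorem \ref{thm:lazy}).
\item The hidden layer of the same network contains polynomials of degrees $1,\dots,\ell$, where $\ell=\lfloor1/(1-2\alpha)\rfloor$. We identify them through an explicit recursion (Theorem \ref{thm:features}). Thus the lazy regime consists of infinitely many phases with identical predictions and different representations.
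\item We derive the limiting errors of ridge regression on these features, for the original task or a new one. The formula covers all degrees, all training times, and the critical exponents between phases (Theorem \ref{thm:risk}).
\item The refitted network can beat every kernel method exactly when $\alpha\ge1/4$ (Corollary \ref{cor:threshold}). With early stopping and a large ratio $n/d$, it learns all components of a single-index target up to degree $\ell$ (Corollary \ref{cor:stairs}).
\item For converged networks, fresh samples are necessary (Proposition \ref{prop:reuse}). Our formula also settles the boundary step sizes left open in \cite{MLHD}, for smooth activations (Proposition \ref{prop:onestep}).
\end{itemize}

\subsection{Related Works}

\paragraph{Feature learning with few steps.} Random features models learn only linear functions in the proportional limit \cite{MM}. One gradient step followed by a refit was studied in \cite{DLS,Ba}, and exact asymptotics for the maximal step size appear in \cite{Cui,DanRMT}. The closest work is \cite{MLHD}. We take from it the idea of expanding the features in powers of the second-layer weights, and we recover its thresholds. Young, Mont\'ufar and Sonthalia \cite{YMS1} treat one step with anisotropic data. They show that the expansion in \cite{MLHD} omits terms caused by the change in each neuron's preactivation variance; our coefficients $q_k$ are the counterparts of these terms. In \cite{YMS2} they relate the test error of their polynomial model to a Gaussian surrogate. Moniri and Hassani \cite{MH} describe the weight spectrum after two steps on the correlation loss. None of these works follows training to convergence.

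\paragraph{Lazy training.} The standard proofs of laziness \cite{COB,BMR} control the change of the Jacobian by a worst-case bound, which in our setting diverges for every $\alpha>0$. The crossover to feature learning is studied empirically in \cite{Gei} and by field-theoretic methods in \cite{BP}. The possibility that small changes in many neurons accumulate in deep lazy networks is discussed in \cite{SCF}. A refitted last layer that generalizes before the network does is exhibited for modular addition in \cite{KS}. Kernel methods with $O(d)$ samples learn only the affine part of the target \cite{GMMM,BMR}.

\paragraph{High-dimensional asymptotics.} Dynamical mean-field theory describes full-batch training when $n,d\to\infty$ before the width does \cite{DanReuse,MU}. That order of limits does not capture our thresholds, which couple the output scale to the dimension. Our proofs use the coupling of a network to independent neurons \cite{MMM}, the tensor program master theorem \cite{Yang}, and leave-one-out arguments for ridge regression, as in \cite{SDCL}.

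\section{Preliminaries}

{\bf Notation.} We write $\circ$ for the entrywise product, and $[s^k]h(s)$ for the $k$-th Taylor coefficient of $h$ at zero. A function of $x$ is applied to a data matrix row by row. The symbol $\tilde O$ hides powers of $\log n$. Throughout, $Z\sim\normal(0,1)$, and $H_k$ is the $k$-th monic Hermite polynomial. Functions on $\R^d$ carry the norm of $L^2=L^2(\normal(0,I_d))$. The projections $\Pi_k$ and $\Pi_{>k}$ keep the Hermite components of degree $k$ and of degree above $k$.

\subsection{Problem Setting}

The training set $(X,y)\in\R^{n\times d}\times\R^n$ consists of independent samples
\[
x_i\sim\normal(0,I_d),\qquad y_i=f_\star(x_i)+\sigma_\ep\ep_i,\qquad \ep_i\sim\normal(0,1).
\]
The rows $g_1,\dots,g_N$ of the initial first layer $W_0$ are uniform on the unit sphere, and the second-layer weights are $u_j\sim\normal(0,1)$, all independent. For a first layer $W$ with rows $w_j$, the network is
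\begin{equation}\label{eq:net}
f_W(x)=\frac1{\tau N}\sum_{j=1}^Nu_j\big[\sigma(w_j^\top x)-\sigma(g_j^\top x)\big],\qquad \tau=\tau_0N^{\alpha-1/2}.
\end{equation}
The initial output is subtracted, as in \cite{COB,Gei}. We keep $u$ fixed and run gradient flow on $\frac1{2n}\|y-f_W(X)\|^2$. After rescaling time, the flow $W_t$ is
\begin{equation}\label{eq:flow}
\dot w_j=\frac{\tau u_j}{n}X^\top\big[(y-f_W(X))\circ\sigma'(Xw_j)\big],\qquad w_j(0)=g_j .
\end{equation}

To evaluate the representation at a time $t\in(0,\infty]$, set $W=W_t$ and draw an independent sample $(\tilde X,\tilde y)$ of size $\tilde n$. It follows the same model, with a target $\tilde f_\star$ that may differ from $f_\star$. With the feature matrix $F=\sigma(\tilde XW^\top)$ and a fixed $\lambda>0$, let $(\hat a_0,\hat a)$ attain
\begin{equation}\label{eq:ridge}
\cL_{\rm tr}=\min_{a_0\in\R,\,a\in\R^N}\ \frac1{\tilde n}\|\tilde y-a_0\one-Fa\|^2+\lambda\|a\|^2 .
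\end{equation}
The test error is $\cL_{\rm te}=\sigma_\ep^2+\|\tilde f_\star-\hat a_0-\hat a^\top\sigma(W\,\cdot)\|^2$.

\subsection{Conditions}

The following conditions are assumed in all results.

\begin{condition}[Asymptotic setting]\label{cond:limit}
We have $d/n\to\phi$, $d/N\to\psi$ and $N/\tilde n\to\gamma$, with $\phi,\psi,\gamma\in(0,\infty)$. The numbers $\tau_0>0$ and $\alpha\in(0,1/2)$ are fixed.
\end{condition}

Let $\ell=\lfloor1/(1-2\alpha)\rfloor$, so that $\frac{\ell-1}{2\ell}\le\alpha<\frac{\ell}{2\ell+2}$, and let $\varsigma=\lim\sqrt N\tau^\ell$. We call $\alpha$ \emph{critical} if $\alpha=\frac{\ell-1}{2\ell}$. In that case $\varsigma=\tau_0^\ell$, and otherwise $\varsigma=\infty$. In both cases $\sqrt N\tau^{\ell+1}$ decays as a power of $n$.

\begin{condition}[Targets]
We have $f_\star(x)=\sigma_\star(B^\top x)$ and $\tilde f_\star(x)=\tilde\sigma_\star(B^\top x)$, where $B$ has a fixed number of orthonormal columns. The fixed function $\sigma_\star$ is Lipschitz, the fixed function $\tilde\sigma_\star$ has polynomial growth, and $b_\star:=\E[f_\star(x)x]\ne0$.
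\end{condition}

In the \emph{single-index} case $B$ is a unit vector $\beta_\star$, and we write $c_{\star,k}=\E[\sigma_\star(Z)H_k(Z)]/k!$.

\begin{condition}[Activation]\label{cond:act}
The function $\sigma$ is smooth, and each derivative of positive order is bounded. Its Hermite coefficients $c_k=\E\sigma^{(k)}(Z)/k!$ satisfy $c_0=0$ and $c_1,\dots,c_\ell\ne0$. Moreover, $\nu:=\operatorname{Var}\sigma'(Z)>0$.
\end{condition}

We write $c_{>1}^2=\sum_{k\ge2}k!c_k^2$. The centered softplus satisfies Condition \ref{cond:act} for $\ell\le2$. After a generic shift of its argument it does so for every $\ell$, since each $c_k$ is a non-zero analytic function of the shift.

\section{Analysis of the Feature Matrix}

We first show that training is lazy. The residual $r=y-f_{W_t}(X)$ obeys $\dot r=-K_tr$, where
\[
K_t=\frac{XX^\top}{n}\circ\frac1N\sum_{j=1}^Nu_j^2\,\sigma'(Xw_j)\sigma'(Xw_j)^\top .
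\]
The infinite-width NTK is $\Theta(x,x')=x^\top x'\,\E_g[\sigma'(g^\top x)\sigma'(g^\top x')]$, with $g$ uniform on the sphere. With $K^{\rm NTK}=\Theta(X,X)/n$, its predictor at time $t$ is
\[
f_t^{\rm NTK}(x)=\frac1n\Theta(x,X)\int_0^te^{-t'K^{\rm NTK}}y\,dt'.
\]
Both kernel matrices turn out to be close to
\begin{equation}\label{eq:K}
K=c_1^2\,XX^\top/n+4c_2^2\,\one\one^\top/n+\phi\nu I_n .
\end{equation}

\begin{theorem}[Training is lazy]\label{thm:lazy}
With probability tending to one, $W_t$ converges to a matrix $W_\infty$ with $f_{W_\infty}(X)=y$. Moreover,
\[
\sup_{t}\max_j\|w_j(t)-g_j\|=\tilde O_\sP(\tau),\qquad \sup_t\|K_t-K\|_\op\to_P0,
\]
and $\|f_{W_t}-f_t^{\rm NTK}\|\to_P0$ for every $t\in(0,\infty]$.
\end{theorem}

\paragraph{Proof Idea.} The worst-case bound on the change of a preactivation is $\tau\sqrt d$, which diverges. To do better, we clip the residuals and show that the clipped infinite-width flow is a Lipschitz function of the data. Concentration and exchangeability of the samples then bound every residual and every preactivation change separately. In particular, the clipping is never active.

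\medskip
We now define the learned polynomials. Consider a single neuron driven by the residual $r_t^\circ=e^{-tK}y$ of the kernel dynamics:
\begin{equation}\label{eq:neuron}
\dot w=\frac snX^\top\big[r^\circ_t\circ\sigma'(Xw)\big],\qquad w(0)=g .
\end{equation}
Neuron $j$ corresponds to $s=\tau u_j$. The Taylor coefficients $\xi_k(t,g)=[s^k]w(t)$ are iterated integrals, given by $\xi_0=g$ and
\begin{equation}\label{eq:xi}
\xi_k(t)=\frac1nX^\top\!\int_0^tr^\circ_{t'}\circ\zeta_{k-1}(t')\,dt',\qquad \zeta_k=[s^k]\,\sigma'\Big(\sum_{i=0}^ks^iX\xi_i\Big).
\end{equation}
At the chosen time $t$, let
\[
\beta_k=\E_g\xi_k,\qquad q_k=\sum_{i=0}^k\E_g\langle\xi_i-\beta_i,\ \xi_{k-i}-\beta_{k-i}\rangle .
\]
These are the Taylor coefficients of the mean and of the total variance of the neuron. They depend only on the training data, and $\beta_0=0$, $q_0=1$. Set $P_0=1$ and, for $1\le k\le\ell$,
\begin{equation}\label{eq:P}
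P_k(x)=[s^k]\ \E_Z\,\sigma\Big(\sum_{i=1}^\ell s^i\beta_i^\top x+\Big(\sum_{i=0}^\ell s^iq_i\Big)^{1/2}Z\Big).
\end{equation}
Then $P_k(x)$ equals $c_k(\beta_1^\top x)^k$ plus a polynomial of lower degree in $\beta_1^\top x,\dots,\beta_k^\top x$. For example,
\[
P_1=c_1\beta_1^\top x+c_2q_1,\qquad P_2=c_2(\beta_1^\top x)^2+(c_1\beta_2+3c_3q_1\beta_1)^\top x+c_2q_2+3c_4q_1^2 .
\]

\begin{theorem}[Features of the trained network]\label{thm:features}
Fix $t\in(0,\infty]$ and let $W=W_t$.
\begin{enumerate}
\item[(a)] The Gram matrix of $(B,\beta_1,\dots,\beta_\ell)$ and the numbers $q_1,\dots,q_\ell$ converge in probability to constants. Each limit depends only on $\sigma,\sigma_\star,\sigma_\ep,\phi,t$. The limit of $\langle\beta_1,b_\star\rangle$ is non-zero.
\item[(b)] There are functions $\Psi_k$, determined by the training data, such that $\|\Psi_k-P_k\|\to_P0$ and
\begin{equation}\label{eq:decomp}
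\sigma(Wx)=\sigma(W_0x)+\sum_{k=1}^\ell\tau^k\Psi_k(x)\,u^{\circ k}+\Delta(x),
\end{equation}
where $\|\E_x\Delta(x)\Delta(x)^\top\|_\op\to_P0$ and $\|\Delta(\tilde X)\|_\op=o_\sP(\sqrt n)$. In particular, $\|f_W-P_1\|\to_P0$.
\item[(c)] If $\sqrt N\tau^k\to\infty$, the $k$-th singular value of $F$ is $\Theta_\sP(n\tau^k)$. Moreover, the principal angles between the top $k$ left singular vectors of $F$ and $\operatorname{span}\{P_1(\tilde X),\dots,P_k(\tilde X)\}$ vanish in probability. The $(\ell+1)$-th singular value is $O_\sP(\sqrt n)$.
\end{enumerate}
\end{theorem}

The network's own last layer extracts only the affine feature $P_1$. The feature $P_k$ can be extracted by a last layer of norm of order $1/(\sqrt N\tau^k)$, which is bounded exactly when $k\le\ell$.

\paragraph{Proof Idea.} Given the data, the trained neurons are nearly independent, and each is a near-identity function of its initialization. By the Poincar\'e inequality, only the average over $g$ of the change in a feature matters. We expand this average in $s$. The main difficulty is that \eqref{eq:xi} applies the same matrix $X$ repeatedly, over an infinite time interval. We bound all moments of the resulting vectors by approximating them with bounded Lipschitz functions of the data.

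\section{Learning Higher-Degree Polynomials}

\subsection{Analysis of Training and Test Errors}

Let $\mu_\psi$ be the limiting spectral distribution of $W_0W_0^\top$, a Marchenko--Pastur law, and let $\varrho(z)=c_1^2z+c_{>1}^2$. For $\kappa>0$ and $1\le j,k\le\ell$, define
\begin{gather*}
m(\kappa)=\int\frac{d\mu_\psi}{\varrho+\kappa},\qquad \chi(\kappa)=\frac1\psi\int\frac{c_1^2z}{\varrho(z)+\kappa}\,d\mu_\psi(z)\in(0,1),\\
\Gamma_{jk}(\kappa)=m(\kappa)\Big(\E Z^{j+k}-\frac{2c_2^2m(\kappa)}{\psi+2c_2^2m(\kappa)}\,\E Z^j\,\E Z^k\Big).
\end{gather*}
For $\theta\in\R^{\ell+1}$, put $h_\theta=\tilde f_\star-\sum_{k=0}^\ell\theta_kP_k$ and
\begin{equation}\label{eq:Phi}
\Phi_\theta(\kappa)=\sigma_\ep^2+\lim_{n\to\infty}\Big(\|h_\theta\|^2-\chi(\kappa)\|\Pi_1h_\theta\|^2\Big)+\frac{\theta_\ell^2}{\varsigma^2}\,[\Gamma(\kappa)^{-1}]_{\ell\ell},\qquad \Phi=\min_\theta\Phi_\theta .
\end{equation}
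The limit exists and is deterministic, because both squared norms are polynomials in the quantities of Theorem \ref{thm:features}(a). The last term vanishes unless $\alpha$ is critical.

\begin{theorem}[Training and test errors]\label{thm:risk}
Fix $t\in(0,\infty]$. Let $\kappa=\kappa(\lambda)$ be the positive solution of $1-\lambda/\kappa=\gamma\int\frac{\varrho}{\varrho+\kappa}d\mu_\psi$. Then
\[
\cL_{\rm tr}\to_P\frac{\lambda}{\kappa}\Phi(\kappa),\qquad
\cL_{\rm te}\to_P\cR:=\frac{\Phi(\kappa)-\kappa\Phi'(\kappa)}{1-\gamma\int\frac{\varrho^2}{(\varrho+\kappa)^2}\,d\mu_\psi}.
\]
\end{theorem}

For non-critical $\alpha$, the trained layer therefore acts as the untrained one together with the unpenalized features $P_1,\dots,P_\ell$. At a critical exponent, the last of these carries a finite penalty.

\paragraph{Proof Idea.} We fix the coefficients $\theta$ of the polynomials. What remains is a ridge regression on the untrained features, which we solve by leaving out one sample. We then optimize over $\theta$.

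\subsection{Comparison with Kernel Methods}

Consider the single-index case, and let $\cR_{\rm ker}=\sigma_\ep^2+\|\Pi_{>1}f_\star\|^2$. If $\beta_\star$ is uniformly random, a kernel method with any fixed kernel and $o(d^2)$ samples has test error at least $\cR_{\rm ker}-o_\sP(1)$ (Lemma \ref{lem:kernel}). This includes methods that use all $n+\tilde n$ samples. By Theorem \ref{thm:features}(b), the trained network $f_W$ obeys the same bound.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $\tilde f_\star=f_\star$ be single-index with $c_{\star,2}\ne0$. Fix any $\phi,\lambda>0$ and $t\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\alpha<1/4$, then $\cR\ge\cR_{\rm ker}$ for all $\psi,\gamma$.
\item[(b)] If $\alpha\ge1/4$, then $\cR<\cR_{\rm ker}$ whenever $\psi$ and $\gamma$ are below a positive constant. If $\alpha>1/4$, and $\vartheta\neq\pi/2$ is the limiting angle between $\beta_1$ and $\beta_\star$, then
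\[
\limsup_{\psi,\gamma\to0}\cR\le\cR_{\rm ker}-2c_{\star,2}^2\cos^4\vartheta .
\]
\end{enumerate}
\end{corollary}

\subsection{Staircase Property}

The next result shows that all the phases are distinct, and that the features transfer to new tasks. It applies even when the training target $f_\star$ is linear.

\begin{corollary}\label{cor:stairs}
We always have $\cR\ge\sigma_\ep^2+\|\Pi_{>\ell}\tilde f_\star\|^2$. In the single-index case with non-critical $\alpha$, the following also hold.
\begin{enumerate}
\item[(a)] Let $\tilde f_\star(x)=H_k(\beta_\star^\top x)$ with $k\ge1$. Fix any $\phi,\psi,\gamma$ and $t\in(0,\infty]$. Then $\cR$ is below the error $\sigma_\ep^2+k!$ of the zero predictor for some $\lambda$ if and only if $k\le\ell$.
\item[(b)] Let $\tilde n=n$, and fix $\psi$, $\lambda$ and $t<\infty$. Then, for every $\tilde\sigma_\star$,
\[
\lim_{\phi\to0}\cR=\sigma_\ep^2+\|\Pi_{>\ell}\tilde f_\star\|^2 .
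\]
\end{enumerate}
\end{corollary}

\subsection{Sample Splitting and the One-Step Model}

In one-step analyses, sample splitting is adopted to simplify the proofs. After full training it is essential.

\begin{proposition}\label{prop:reuse}
Let $W=W_\infty$, and let $\hat f$ be the predictor obtained from \eqref{eq:ridge} with $(X,y)$ in place of $(\tilde X,\tilde y)$. Then $\|\Pi_{>1}\hat f\|\to_P0$ for every $\alpha\in(0,1/2)$.
\end{proposition}

Our method also applies to the update of \cite{MLHD}, where the test error is studied for $\ell\le2$ and non-critical exponents.

\begin{proposition}\label{prop:onestep}
Suppose that $\E f_\star(x)=0$, and let $W$ be the one-step update of \cite{MLHD} with step size $\tau\sqrt N=\tau_0N^\alpha$. Then Theorem \ref{thm:risk} holds for every $\alpha\in(0,1/2)$, with
\[
P_k(x)=c_k\,\E_Z\Big(\frac{c_1}{n}y^\top Xx+(\phi\nu\,\E y_1^2)^{1/2}Z\Big)^k,\qquad 1\le k\le\ell .
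\]
For a last layer without intercept, one sets $\theta_0=0$ in \eqref{eq:Phi}.
\end{proposition}

The Gaussian term is the variance correction identified in \cite{YMS1}.

\section{Conclusion}

Between the NTK and mean-field scalings, a fully trained two-layer network predicts like a kernel method, while its hidden layer holds polynomial features whose degree diverges as $\alpha\to1/2$. A constant tangent kernel therefore does not imply that a representation is no better than a kernel. The transition occurs at output scale $N^{-3/4}$.

\paragraph{Future Work.} Our proofs require a smooth activation, isotropic Gaussian inputs, and a second layer that is frozen during the flow. They do not cover the ReLU, deeper networks, or $\alpha=1/2$. The constants in Theorem \ref{thm:features}(a) are obtained as limits of finite Gaussian recursions, and we do not have closed forms for them. We also do not know whether the lower bound in Corollary \ref{cor:stairs} can be approached at $t=\infty$ when $\ell\ge3$.

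{\small
\begin{thebibliography}{MMM19}
\bibitem[BES+22]{Ba} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
\bibitem[BMR21]{BMR} P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.
\bibitem[BP22]{BP} B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
\bibitem[BZ08]{BZ} Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. Statistica Sinica, 2008.
\bibitem[Caf00]{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
\bibitem[COB19]{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[CPD+24]{Cui} H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. Lu, L. Zdeborov\'a, B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. ICML, 2024.
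\bibitem[DF84]{DF} P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
\bibitem[DLS22]{DLS} A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem[DPC+24]{DanRMT} Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. Lu, B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
\bibitem[DTA+24]{DanReuse} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
\bibitem[EK10]{EK} N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.
\bibitem[GMMM21]{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
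\bibitem[GSJW19]{Gei} M. Geiger, S. Spigler, A. Jacot, M. Wyart. Disentangling feature and lazy training in deep neural networks. arXiv:1906.08034.
\bibitem[JGH18]{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem[Kar24]{Kar} D. Karkada. The lazy (NTK) and rich ($\mu$P) regimes: a gentle tutorial. arXiv:2404.19719.
\bibitem[KMS20]{KMS} P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem[KS26]{KS} A. Kumar, K. Sankaranarayanan. Flat loss, evolving features: grokking in modular addition. arXiv:2610.22593.
\bibitem[MH26]{MH} B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.
\bibitem[MLHD23]{MLHD} B. Moniri, D. Lee, H. Hassani, E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891.
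\bibitem[MM22]{MM} S. Mei, A. Montanari. The generalization error of random features regression. Comm. Pure Appl. Math., 2022.
\bibitem[MMM19]{MMM} S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.
\bibitem[MU25]{MU} A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. 2025.
\bibitem[SCF25]{SCF} W. St-Arnaud, M. Carvalho, G. Farnadi. Revisiting the neural tangent kernel: the role of large width and depth. arXiv:2511.07272.
\bibitem[SDCL24]{SDCL} D. Schr\"oder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. ICML, 2024.
\bibitem[Tro12]{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem[Wed72]{Wed} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. BIT, 1972.
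\bibitem[Yan20]{Yang} G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.
\bibitem[YH21]{YH} G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.
\bibitem[YMS26a]{YMS1} E. Young, G. Mont\'ufar, R. Sonthalia. One-step feature learning in two-layer networks: polynomial features. arXiv:2612.15423.
\bibitem[YMS26b]{YMS2} E. Young, G. Mont\'ufar, R. Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118.
\end{thebibliography}}

\appendix

\section{Additional Notation and Standard Facts}

Constants $C,c>0$ do not depend on $n$ and may change from line to line. We take $n$ large, and set
\[
S=XX^\top/n,\qquad U=\log n,\qquad T=\log^2n,\qquad R=\log^6n .
\]
We write $[z]_M$ for the entrywise clipping of $z$ to $[-M,M]$. Let $\cD=(X,\ep)$, and let $\cG$ be the convex set
\[
\cG=\big\{\|X\|_\op\le2(\sqrt n+\sqrt d),\ \max_i\|x_i\|\le2\sqrt d,\ \|\ep\|\le2\sqrt n\big\}.
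\]
We condition $\cD$ on $\cG$ and replace $u$ by $[u]_U$. This changes the model on an event of vanishing probability. Lipschitz constants of functions of $\cD$ refer to the Euclidean (Frobenius) norm on $\cG$. On $\cG$, the vector $y$ is $C$-Lipschitz with $\|y\|\le C\sqrt n$, and $S$ is bounded and $C/\sqrt n$-Lipschitz in operator norm. We use the following known results.

\begin{enumerate}
\item[(F1)] A standard Gaussian vector conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian vector \cite{Caf}. Hence a real $M$-Lipschitz function of $\cD$ has variance at most $M^2$, and deviates from its mean by more than $Ms$ with probability at most $2e^{-s^2/2}$. On the unit sphere, $\operatorname{Var}h(g)\le\E\|\nabla h(g)\|^2/(d-1)$.
\item[(F2)] Let $A_1,\dots,A_N$ be independent positive semidefinite $n\times n$ matrices of norm at most $L$. Then \cite{Tro}
\[
\sP\Big(\Big\|\sum_j(A_j-\E A_j)\Big\|_\op\ge sL\sqrt N\Big)\le2ne^{-s^2/8},\qquad
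\E\Big\|\sum_jA_j\Big\|_\op\le C\Big\|\sum_j\E A_j\Big\|_\op+CL\log n .
\]
\item[(F3)] If $G$ is a standard Gaussian $n\times d$ matrix with $n\asymp d$, then $\|(GG^\top/d)^{\circ2}-I-\one\one^\top/d\|_\op\to_P0$ \cite[Theorem 2.1]{EK}.
\item[(F4)] Let $M\in\R^{n\times N}$ have i.i.d.\ rows distributed as $\varphi$, with $N/n\to\gamma$. Suppose that $\Sigma=\E\varphi\varphi^\top$ has bounded norm and limiting spectral distribution $\mu$, and that $\operatorname{Var}(\varphi^\top A\varphi)=o(n^2)$ for matrices $A$ of bounded norm. Then $\frac1n\tr(MM^\top/n+\lambda)^{-1}\to_P1/\kappa$, where $1-\lambda/\kappa=\gamma\int\frac z{z+\kappa}d\mu(z)$ \cite[Theorem 1.1]{BZ}.
\item[(F5)] Start from finitely many standard Gaussian vectors in $\R^d$ or $\R^n$, independent of each other and of $X$. Generate finitely many further vectors, each by multiplying an earlier one by $X/\sqrt d$ or $X^\top/\sqrt d$, or by applying a fixed polynomially bounded function to earlier ones coordinatewise. Then the average of the coordinates of each vector converges in probability to a constant given by an explicit Gaussian recursion \cite[Theorem 2.10 and its variable-dimension form]{Yang}.
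\end{enumerate}

\section{Basic Lemmas}

A map $z:\cG\to\R^n$ is \emph{equivariant} if permuting the samples permutes its coordinates in the same way. Its coordinates then have a common law, and we write $|z|_p=(\E|z_1|^p)^{1/p}$. In particular, $|z|_2^2=\E\|z\|^2/n$.

\begin{lemma}\label{lem:deloc}
If $z$ is equivariant and $M$-Lipschitz, and $\|z\|\le M\sqrt n$, then $\sP(|z_i|>Ms)\le Ce^{-cs^2}$.
\end{lemma}
\begin{proof}
We have $|\E z_i|\le|z|_2\le M$. Apply (F1).
\end{proof}

Lipschitz bounds are not preserved by entrywise products, so we enlarge the class. A family of equivariant maps, indexed by $n$ and possibly by other parameters, is \emph{tame} if there are constants $C_p$ with the following property. For each member $z$ and each $M\ge1$, there is an equivariant $M$-Lipschitz map $z^M$ such that
\[
\|z^M\|_\infty\le M,\qquad |z-z^M|_2\le C_pM^{-p}\quad\text{for all }p\ge1 .
\]

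\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(a)] A family of equivariant $C$-Lipschitz maps with $\|z\|\le C\sqrt n$ is tame.
\item[(b)] On a tame family, $|z|_p$ is bounded for each $p$.
\item[(c)] Tameness is preserved by sums, bounded scalar multiples, averages over parameters, entrywise products, and multiplication by $S$.
\item[(d)] On a tame family, $|a\circ b-a'\circ b'|_2\le C(|a-a'|_2+|b-b'|_2)^{1/4}$ and $|Sa-Sa'|_2\le C|a-a'|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (c) we may take $z^M=0$ for $M$ below any fixed constant, so only large $M$ matters.

(a) Take $z^M=[z]_M$ and use Lemma \ref{lem:deloc}.

(b) We have $\sP(|z_1|>2M)\le|z-z^M|_2^2/M^2\le C_p^2M^{-2p-2}$.

(c) The first three operations can be applied to the approximants, after rescaling $M$ by a constant. For a product, let $L=\sqrt{M/2}$. Then $a^L\circ b^L$ is $M$-Lipschitz and bounded by $M$, and
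\[
|a\circ b-a^L\circ b^L|_2\le|a-a^L|_4|b|_4+L|b-b^L|_2 .
\]
By (b) and the inequality $|\cdot|_4\le|\cdot|_2^{1/4}|\cdot|_6^{3/4}$, this decays faster than any power of $L$. For $Sz$, let $L=\sqrt M$. The map $Sz^L$ is $CL$-Lipschitz, with norm at most $CL\sqrt n$. By Lemma \ref{lem:deloc}, clipping it at level $M$ changes it by at most $Ce^{-cM}$ in $|\cdot|_2$. Also $|Sz-Sz^L|_2\le C|z-z^L|_2$. So $[Sz^L]_M$ is a valid approximant.

(d) This follows from (b), the same interpolation inequality, and $\|S\|_\op\le C$.
\end{proof}

\begin{lemma}\label{lem:lin}
We have $\|K^{\rm NTK}-K\|_\op\to_P0$. Also, $\Sigma_0=\E_x\sigma(W_0x)\sigma(W_0x)^\top$ satisfies
\[
\|\Sigma_0-c_1^2W_0W_0^\top-c_{>1}^2I-2c_2^2\one\one^\top/d\|_\op\to_P0 .
\]
\end{lemma}
\begin{proof}
Let $\hat g\sim\normal(0,I_d/d)$. Its norm is independent of its direction, and $\E(\|\hat g\|-1)$ and $\E(\|\hat g\|-1)^2$ are $O(1/d)$. By a Taylor expansion in $\|\hat g\|$, replacing $g$ by $\hat g$ changes $\E[\sigma'(g^\top x_i)\sigma'(g^\top x_k)]$ by $O(1/d)$. This changes $K^{\rm NTK}$ by $O(\|S\|_F/d)=o(1)$.

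Let $\mu_i=\E\sigma'(\hat g^\top x_i)$ and $\mu_i'=\E\sigma''(\hat g^\top x_i)$. These converge in probability to $c_1$ and $2c_2$, uniformly in $i$. Uniformly over $i\ne k$, we have $S_{ik}=\tilde O_\sP(n^{-1/2})$, and the Hermite expansion gives
\[
\E[\sigma'(\hat g^\top x_i)\sigma'(\hat g^\top x_k)]=\mu_i\mu_k+\mu_i'\mu_k'\,x_i^\top x_k/d+\tilde O_\sP(1/n).
\]
Multiply by $S_{ik}$. The last term contributes $\tilde O_\sP(n^{-1/2})$ in Frobenius norm. Up to $o_\sP(1)$ in operator norm, the first contributes $c_1^2(S-\phi I)$, and by (F3) the second contributes $4c_2^2\one\one^\top/n$. The diagonal entries converge uniformly to $\phi(c_1^2+\nu)$. This proves the first claim.

For the second, $\Sigma_0=\sum_kk!c_k^2(W_0W_0^\top)^{\circ k}$. For $k=2$, apply (F3) and normalize the rows. For $k\ge3$, use $\|(W_0W_0^\top)^{\circ k}-I\|_F\le\|(W_0W_0^\top)^{\circ 3}-I\|_F=\tilde O_\sP(n^{-1/2})$.
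\end{proof}

The next lemma is of a familiar type; see \cite{SDCL}. We prove the version that we need.

\begin{lemma}[Ridge regression]\label{lem:ridge}
Let $(\varphi_i,h_i)_{i\le n}$ be i.i.d.\ copies of $(\varphi,h)\in\R^N\times\R$, with $N/n\to\gamma$. Suppose that $\varphi$ is a $C$-Lipschitz function of a standard Gaussian vector, that $\|\E\varphi\|\le C$, and that each moment of $h$ is bounded. Let $\Sigma=\E\varphi\varphi^\top$ have a limiting spectral distribution, let $b=\E[\varphi h]$, and let $\mathcal Q(a)=\E(h-a^\top\varphi)^2$. Assume that
\[
\min_a\{\mathcal Q(a)+\kappa\|a\|^2\}=\E h^2-b^\top(\Sigma+\kappa)^{-1}b\ \to\ \Phi(\kappa)\quad\text{for all }\kappa>0,
\]
with $\Phi$ differentiable. Let $\hat a$ attain $L=\min_a\frac1n\sum_i(h_i-a^\top\varphi_i)^2+\lambda\|a\|^2$, and let $\kappa=\kappa(\lambda)$ be as in (F4). Then, for deterministic vectors $v$ of bounded norm,
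\[
v^\top\big(\hat a-(\Sigma+\kappa)^{-1}b\big)\to_P0,\qquad L\to_P\frac\lambda\kappa\Phi(\kappa),\qquad \mathcal Q(\hat a)\to_P\kappa'(\lambda)\big(\Phi(\kappa)-\kappa\Phi'(\kappa)\big).
\]
\end{lemma}
\begin{proof}
Let $\hat a_{-i}$ be the minimizer with the $i$-th term deleted. Put $Q_i=(\frac1n\sum_{k\ne i}\varphi_k\varphi_k^\top+\lambda)^{-1}$ and $e_i=h_i-\hat a^\top\varphi_i$. The normal equations give
\begin{equation}\label{eq:loo}
\hat a-\hat a_{-i}=\tfrac1nQ_i\varphi_ie_i,\qquad e_i=\omega_i(h_i-\hat a_{-i}^\top\varphi_i),\qquad \omega_i=(1+\varphi_i^\top Q_i\varphi_i/n)^{-1}.
\end{equation}
Both $\|\hat a\|^2$ and $\|\hat a_{-i}\|^2$ are at most $\sum_kh_k^2/(\lambda n)$, and unit linear forms in $\varphi$ are uniformly sub-Gaussian. So $\|\Sigma\|_\op\le C$, and each moment of $e_i$ and of $\sqrt n\|\hat a-\hat a_{-i}\|$ is bounded.

The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\varphi^\top A\varphi)\le Cn\|A\|_\op^2$. Hence $\varphi_i^\top Q_i\varphi_i/n-\tr(Q_i\Sigma)/n\to0$ in mean square. Since $|\tr(Q_i-Q_k)\Sigma|\le C$, each $\omega_i$ is asymptotically equal to the average $\frac1n\sum_k\omega_k$. This average is $\frac\lambda n\tr(MM^\top/n+\lambda)^{-1}$, where $M$ has rows $\varphi_k$. By (F4), $\omega_i\to\omega:=\lambda/\kappa$ in probability, and thus in every $L^p$.

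Take expectations in the identities $\lambda\hat a=\frac1n\sum_i\varphi_ie_i$ and $L=\frac1n\sum_ih_ie_i$. Use \eqref{eq:loo} and the bound $\|\E[\varphi Y]\|\le C(\E Y^2)^{1/2}$, valid for any scalar $Y$. This gives
\[
\lambda\E\hat a=\omega(b-\Sigma\,\E\hat a)+o(1),\qquad \E L=\omega(\E h^2-b^\top\E\hat a)+o(1),
\]
where the first error is in Euclidean norm. Thus $\E\hat a=(\Sigma+\kappa)^{-1}b+o(1)$ and $\E L\to\lambda\Phi(\kappa)/\kappa$.

The function $\E L$ is concave in $\lambda$, so its derivative $\E\|\hat a\|^2$ converges to the derivative of the limit. Therefore
\[
\E e_1^2=\E L-\lambda\,\partial_\lambda\E L\ \to\ \omega^2\kappa'(\Phi-\kappa\Phi').
\]
By \eqref{eq:loo}, we also have $\E e_1^2=\omega^2\,\E\mathcal Q(\hat a)+o(1)$. This identifies the limits of all three means.

Finally, deleting sample $i$ changes $L$ by at most $(h_i-\hat a_{-i}^\top\varphi_i)^2/n$. It changes $v^\top\hat a$ by $v^\top Q_i\varphi_ie_i/n$, and $\mathcal Q(\hat a)$ by
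\[
\tfrac2n(\Sigma\hat a_{-i}-b)^\top Q_i\varphi_ie_i+O(\|\hat a-\hat a_{-i}\|^2).
\]
Since $\varphi_i$ is independent of $(Q_i,\hat a_{-i})$, each change has mean square $O(n^{-2})$. By the Efron--Stein inequality, the three variances are $O(1/n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lazy}}

\subsection{The clipped flow}

Let $\rho$ be the law of $(g_1,u_1)$, and let $\rho_N$ be the empirical law of the pairs $(g_j,u_j)$. We work on the event $\|u\|^2\le2N$ whenever $\rho_N$ is involved. For $\pi\in\{\rho,\rho_N\}$ and $v\in L^2(\pi;\R^d)$, put $w=g+\tau v$ and define
\begin{gather*}
f^\pi_v(x)=\tau^{-1}\E_\pi\big[u\big(\sigma(w^\top x)-\sigma(g^\top x)\big)\big],\qquad r(v)=y-f_v^\pi(X),\\
J(v)^*z=\frac u{\sqrt n}X^\top[z\circ\sigma'(Xw)],\qquad K_\pi(v)=J(v)J(v)^*,\qquad \cV(v)=n^{-1/2}J(v)^*[r(v)]_R .
\end{gather*}
The derivative of $v\mapsto f^\pi_v(X)$ is $\sqrt nJ(v)$. From the definition, $\|J(v)\|_\op\le C$ and
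\begin{equation}\label{eq:J}
\|J(v)-J(v')\|_\op\le C\tau U\max_i\|x_i^\top(v-v')\|_{L^2(\pi)} .
\end{equation}
For fixed $n$, the field $\cV$ is bounded and Lipschitz. So the \emph{clipped flow} $\dot v=\cV(v)$, $v_0=0$, is well defined. Its residual obeys $\dot r=-K_\pi(v)[r]_R$. For $\pi=\rho_N$, it coincides with \eqref{eq:flow} as long as $\|r\|_\infty\le R$.

The clipped flow decreases the Huber loss, which dominates $\frac1{2n}\|[r]_R\|^2$. Hence $\|[r]_R\|\le\|y\|\le C\sqrt n$, and pointwise
\begin{equation}\label{eq:speed}
\|\dot v_t(g,u)\|\le C|u|,\qquad\|v_t(g,u)\|\le C|u|t .
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $v_t$ be the clipped flow. If a path with $v'_0=0$ satisfies $\|\dot v'_t-\cV(v'_t)\|\le\delta_t$, then $\|v_t-v'_t\|\le2\int_0^t\delta_{t'}dt'$ for $t\le T$.
\end{lemma}
\begin{proof}
Let $D=v-v'$, $r=r(v)$ and $r'=r(v')$. By Taylor's theorem, both $\sqrt n(J(v)D)_i$ and $\sqrt n(J(v')D)_i$ equal $r_i'-r_i$ up to an error of at most $C\tau U\|x_i^\top D\|_{L^2(\pi)}^2$. Therefore
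\[
\langle D,\cV(v)-\cV(v')\rangle\le-\frac1n\sum_i\big([r_i]_R-[r_i']_R\big)(r_i-r_i')+C\tau UR\|D\|^2\le C\tau UR\|D\|^2 .
\]
Since $\tau URT\to0$, Gr\"onwall's inequality gives the claim.
\end{proof}

\subsection{The infinite-width flow}

From now on, $v_t$ and $r_t$ denote the clipped flow and its residual for $\pi=\rho$.

\begin{lemma}\label{lem:datalip}
For $t\le T$, the vectors $r_t$ and $p_t=(\|x_i^\top v_t\|_{L^2(\rho)})_{i\le n}$ are equivariant and $C(1+t)^2$-Lipschitz in $\cD$. Their norms are at most $C(1+t)\sqrt n$.
\end{lemma}
\begin{proof}
Equivariance is clear, and the norm bounds follow from \eqref{eq:speed}. Take $\cD,\cD'\in\cG$ at distance $\delta$, and let $v'_t,w_t',r'_t$ correspond to $\cD'$. For $\|x\|\le2\sqrt d$ and a unit vector $e$,
\[
e^\top\nabla_xf^\rho_{v'}(x)=\E_\rho[u\sigma'(w'^\top x)\,e^\top v']+\tau^{-1}\E_\rho\big[u\big(\sigma'(w'^\top x)-\sigma'(g^\top x)\big)e^\top g\big].
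\]
By \eqref{eq:speed}, this is at most $Ct+Ct\|x\|\,\E|e^\top g|\le Ct$. So evaluating the residual of $v'_t$ on $\cD$ instead of $\cD'$ changes it by at most $C(1+t)\delta$.

Now compare the fields $\cV(v'_t)$ of the two data sets, changing one factor at a time. Changing the residual contributes $C(1+t)\delta/\sqrt n$. Changing the outer factor $X^\top$ contributes $C\delta/\sqrt n$. Changing $\sigma'(Xw')$ contributes at most
\[
\frac{CR}{\sqrt n}\,\|u(X-X')w'\|_{L^2(\rho)}\le\frac{CR}{\sqrt n}\big(d^{-1/2}+\tau t\big)\delta\le\frac{\delta}{\sqrt n}.
\]
Here we used the isotropy of $g$, which gives $\E\|(X-X')g\|^2=\|X-X'\|_F^2/d$. Lemma \ref{lem:stab} now yields $\|v_t-v_t'\|\le C(1+t)^2\delta/\sqrt n$. Both $\|r_t-r_t'\|$ and $\|p_t-p_t'\|$ are at most $C(1+t)\delta+C\sqrt n\|v_t-v_t'\|$, which proves the lemma.
\end{proof}

The coordinates of $r_t$ and $p_t$ are $C\sqrt n$-Lipschitz in time. Apply Lemma \ref{lem:deloc} with $s=\log n$ on a time grid of mesh $1/n$. With probability tending to one,
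\begin{equation}\label{eq:sup}
\sup_{t\le T}\big(\|r_t\|_\infty+\|p_t\|_\infty\big)\le C\log^5n\le R/2 .
\end{equation}
On this event the clipping is inactive, and \eqref{eq:J} gives $\|J(v_t)-J(0)\|_\op=\tilde O(\tau)$. Since $K_\rho(0)=(\E u_1^2)K^{\rm NTK}$, Lemma \ref{lem:lin} yields $\sup_{t\le T}\|K_\rho(v_t)-K\|_\op\to_P0$.

Define $\bar r_t=[r_t]_R$ for $t\le T$, and $\bar r_t=0$ for $t>T$. Recall that $K\succeq\phi\nu I$. By Duhamel's formula, there is an event $\cE$, determined by $\cD$ and with $\sP(\cE)\to1$, on which \eqref{eq:sup} holds and, for all $t\ge0$,
\begin{equation}\label{eq:decay}
\|\bar r_t\|\le C\sqrt n\,e^{-ct},\qquad \|\bar r_t-r_t^\circ\|+\|\bar r_t-e^{-tK^{\rm NTK}}y\|\le o(1)\sqrt n\,e^{-ct}.
\end{equation}

Let $\cW_t(g,s)$ solve \eqref{eq:neuron} with $\bar r$ in place of $r^\circ$. This map is determined by $\cD$, is constant in time after $T$, and satisfies $\cW_t(g,\tau u)=g+\tau v_{t\wedge T}(g,u)$.

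\subsection{Finite width}

Let $v^N_t,r_t^N$ be the clipped flow and its residual for $\rho_N$. Let $\bar v_t\in L^2(\rho_N;\R^d)$ take the values $v_t(g_j,u_j)$, which are i.i.d.\ given $\cD$. Put $E_t=f^{\rho_N}_{\bar v_t}(X)-f^\rho_{v_t}(X)$.

Given $\cD$, the derivative $\dot E_t$ is the centered average of $N$ i.i.d.\ vectors, whose norms are at most $Cu_j^2\sqrt n$ by \eqref{eq:speed}. Hence $\E\|\dot E_t\|\le C$ and $\sup_{t\le T}\|E_t\|=O_\sP(T)$. The path $\bar v$ satisfies the hypothesis of Lemma \ref{lem:stab} with $\delta_t=C\|E_t\|/\sqrt n$. Therefore
\begin{equation}\label{eq:couple}
\sup_{t\le T}\|v_t^N-\bar v_t\|=O_\sP(T^2/\sqrt n),\qquad\sup_{t\le T}\|r_t^N-r_t\|=O_\sP(T^2).
\end{equation}
Since $T^2=o(R)$, \eqref{eq:sup} shows that $v^N$ is the flow \eqref{eq:flow} on $[0,T]$, with probability tending to one.

Given $\cD$, the matrix $K_{\rho_N}(\bar v_t)$ is an average of $N$ i.i.d.\ positive semidefinite matrices of norm at most $CU^2$, and its mean is $K_\rho(v_t)$. By (F2) on a time grid of mesh $1/n$, and \eqref{eq:J} between grid points, $\sup_{t\le T}\|K_{\rho_N}(\bar v_t)-K\|_\op\to_P0$. By \eqref{eq:J} and $\|x_i\|\le2\sqrt d$, the same convergence holds uniformly over the balls of radius $n^{-1/2}\log^5n$ around the $\bar v_t$.

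After time $T$, let $v^N$ follow \eqref{eq:flow}. By \eqref{eq:decay} and \eqref{eq:couple}, $\|r_T^N\|=O_\sP(T^2)$. While $v^N_t$ stays in the ball around $\bar v_T$, its residual decays at rate at least $\phi\nu/2$. The distance it travels is thus at most $C\|r_T^N\|/\sqrt n=O_\sP(n^{-1/2}\log^4n)$. So, with probability tending to one, it never leaves the ball and converges to a point of zero loss.

This also proves the claim on $K_t$. The claim on the neurons follows from $\|w_j(t)-g_j\|\le C\tau Un^{-1/2}\int_0^\infty\|r^N_{t'}\|dt'$. We record one more consequence. If $\bar W_t$ has rows $\cW_t(g_j,\tau u_j)$, then
\begin{equation}\label{eq:WW}
\sup_{t\le\infty}\|W_t-\bar W_t\|_F=\tau\sqrt N\,O_\sP(T^2/\sqrt n)\to_P0 .
\end{equation}

It remains to compare the predictors. The map $v\mapsto f^{\rho_N}_v$ is $C$-Lipschitz into $L^2$, and $\E\|f^{\rho_N}_{\bar v_t}-f_{v_t}^\rho\|^2\le CT^2/N$ for $t\le T$. Hence $\|f_{W_t}-f^\rho_{v_{t\wedge T}}\|\to_P0$. Let $(\mathcal Av)(x)=\E_\rho[u\sigma'(g^\top x)\,x^\top v]$, which is a bounded linear map into $L^2$. Taylor's theorem and \eqref{eq:speed} give $\|f^\rho_{v_{t\wedge T}}-\mathcal Av_{t\wedge T}\|\le C\tau T^2$. On $\cE$, by \eqref{eq:decay},
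\[
v_{t\wedge T}=n^{-1/2}J(0)^*\int_0^te^{-t'K^{\rm NTK}}y\,dt'+o(1).
\]
Applying $\mathcal A$ to the main term gives $(\E u_1^2)f_t^{\rm NTK}$, and $\E u_1^2\to1$. \qed

\section{Proof of Theorem \ref{thm:features}}

\subsection{The Taylor coefficients}

Call a path $(r_t)$ of equivariant maps a \emph{drive} if the family $r_t/(1+t)^2$ is tame. For $\|g\|\le2$, let $\xi_k[r](t,g)$ be defined by \eqref{eq:xi} with $r$ in place of $r^\circ$.

The path $\bar r$ is a drive, by Lemmas \ref{lem:datalip} and \ref{lem:tame}(a). So is $r^\circ$, because $\|e^{-tK}-e^{-tK'}\|_\op\le t\|K-K'\|_\op$ for positive semidefinite $K,K'$. We write $\xi_k=\xi_k[r^\circ]$ and $\bar\xi_k=\xi_k[\bar r]$.

\begin{lemma}\label{lem:xi}
Let $r,r'$ be drives, and let $k\ge1$. The following hold uniformly over $\|g\|,\|g'\|\le2$.
\begin{enumerate}
\item[(a)] We have $\xi_k[r](t,g)=X^\top z_k/n$, where $z_k$, $X\xi_k[r]$ and $\zeta_k$ are tame after division by a power of $1+t$.
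\item[(b)] For fixed $t<\infty$, we have $\E\|\xi_k[r](t,g)-\xi_k[r'](t,g')\|^2\le C_t\big(\|g-g'\|+\sup_{t'\le t}|r_{t'}-r'_{t'}|_2\big)^{c}$.
\item[(c)] If $\|r_t\|\le C\sqrt ne^{-ct}$ on an event $\cE'$, then $\E[1_{\cE'}\|\dot\xi_k[r](t,g)\|^p]^{1/p}\le C_pe^{-ct/4}$ for all $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\zeta_k$ is an entrywise polynomial in $X\xi_1[r],\dots,X\xi_k[r]$ and in the tame vectors $\sigma^{(j)}(Xg)$, $j\ge1$. Also $z_k=\int_0^tr\circ\zeta_{k-1}$ and $X\xi_k[r]=Sz_k$. So (a) follows by induction from Lemma \ref{lem:tame}(c), and (b) follows by induction from Lemma \ref{lem:tame}(d). For (c), the Cauchy--Schwarz inequality gives
\[
\|\dot\xi_k[r]\|^2\le\frac Cn\sum_ir_i^2\zeta_{k-1,i}^2\le C\,\frac{\|r\|}{\sqrt n}\Big(\frac1n\sum_ir_i^2\zeta_{k-1,i}^4\Big)^{1/2}.
\]
By (a) and Lemma \ref{lem:tame}(b), each moment of the last factor grows at most polynomially in $t$.
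\end{proof}

By \eqref{eq:decay}, and since $\|\bar r_t\|,\|r_t^\circ\|\le C\sqrt n$ everywhere, we have $\sup_t|\bar r_t-r_t^\circ|_2\to0$. Apply (b) up to a fixed time and (c) beyond it. For each $t\in(0,\infty]$ and each $p$, uniformly in $g$, we obtain
\begin{equation}\label{eq:ximom}
\E\|\xi_k\|^p\le C_p,\qquad\E\big[1_\cE\|\bar\xi_k-\xi_k\|^p\big]\to0 .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $g,g'$ be independent and uniform on the sphere. For each $t\in(0,\infty]$, the Gram matrix of $B$ and the vectors $\xi_k(t,g),\xi_k(t,g')$, $0\le k\le\ell$, converges to a deterministic matrix in every $L^p$.
\end{lemma}
\begin{proof}
By \eqref{eq:ximom}, convergence in probability suffices. By Lemma \ref{lem:xi}(c), we may take $t<\infty$. By rotation invariance, we may take $B$ uniformly distributed. Couple $B,g,g'$ to independent $\hat B,\hat g,\hat g'$ with i.i.d.\ $\normal(0,1/d)$ entries, at distance $o_\sP(1)$.

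Let $\hat y=\sigma_\star(X\hat B)+\sigma_\ep\ep$. For $t'\le t$, let $r^L_{t'}=\sum_{j\le L}(-t'K)^j\hat y/j!$. Given $\hat B$ with $\|\hat B\|_\op\le2$, the vector $K^j\hat y$ is $C^{j+1}$-Lipschitz, with norm at most $C^{j+1}\sqrt n$. So the $r^L$ are drives on $[0,t]$, uniformly in $L$. By Lemma \ref{lem:xi}(b), replacing $(B,g,g',r^\circ)$ by $(\hat B,\hat g,\hat g',r^L)$ changes the Gram matrix by an amount that vanishes in probability as $n\to\infty$ and then $L\to\infty$.

For fixed $L$, all integrands in \eqref{eq:xi} are polynomials in time. Each Gram entry is therefore a fixed polynomial in $d/n$ and in finitely many coordinate averages of the type in (F5). The rank-one term of $K$ contributes only such averages. So each entry converges to a constant. By the approximation above, these constants form a Cauchy sequence in $L$, and their limit is the limit of the original entry.
\end{proof}

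\subsection{Proof of part (a)}

Averaging over $g$ and $g'$ in Lemma \ref{lem:gram} gives the convergence. It remains to bound the overlap.

Let $K^{\rm lin}=K-\phi\nu I$ and $\varpi(z)=\int_0^te^{-t'(z+\phi\nu)}dt'$. Since $\max_i|\E_g\sigma'(g^\top x_i)-c_1|\to_P0$,
\[
\beta_1=\frac{c_1}{n}X^\top\varpi(K^{\rm lin})y+o_\sP(1).
\]
Apply Lemma \ref{lem:ridge} with $\varphi=(c_1x,2c_2)\in\R^{d+1}$, response $h_i=y_i-b_\star^\top x_i$, and $v=(b_\star,0)$. As $\E[xh]=0$, it gives
\[
\frac1nb_\star^\top X^\top(K^{\rm lin}+\lambda)^{-1}(y-Xb_\star)\to_P0\qquad\text{for every }\lambda>0 .
\]
The functions $(z+\lambda)^{-1}$ span a dense subspace of the continuous functions on $[0,C]$, an interval that contains the spectrum of $K^{\rm lin}$. So the same holds with $\varpi(K^{\rm lin})$ in place of the resolvent. Consequently,
\begin{equation}\label{eq:overlap}
\frac{\langle\beta_1,b_\star\rangle}{c_1}=\frac1n(Xb_\star)^\top\varpi(K^{\rm lin})Xb_\star+o_\sP(1)\ge\|b_\star\|^2\min_{[0,C]}\varpi-o_\sP(1).
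\end{equation}
This proves (a). Since $P_k$ has degree $k$ and $\|\Pi_kP_k\|^2=k!c_k^2\|\beta_1\|^{2k}$, it also follows that the limiting Gram matrix of $P_0,\dots,P_\ell$ is positive definite.

\subsection{Proof of part (b)}\label{sec:partb}

Write $\cW=\cW_t$, $\bar W=\bar W_t$ and $s_j=\tau u_j$. Let $|s|\le\tau U$. The field that defines $\cW(g,s)$ is bounded by $C|s|$, is $C|s|R$-Lipschitz, and vanishes after time $T$. So, for a deterministic $\delta=\tilde O(\tau)$,
\begin{equation}\label{eq:nearid}
\|\cW(g,s)-g\|\le\delta,\qquad\|D_g\cW(g,s)-I\|_\op\le\delta .
\end{equation}
Define $\Lambda_k(z_0,\dots,z_\ell)=[s^k]\sigma(\sum_is^iz_i)$ and
\[
\Psi(x,s)=\E_g\big[\sigma(x^\top\cW(g,s))-\sigma(x^\top g)\big],\qquad\Psi_k(x)=\E_g\Lambda_k(x^\top\bar\xi_0,\dots,x^\top\bar\xi_\ell).
\]
Then \eqref{eq:decomp} holds with $\Delta=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, where $\Delta^{(1)}=\sigma(Wx)-\sigma(\bar Wx)$ and
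\[
\Delta^{(2)}_j=\Psi(x,s_j)-\sum_{k=1}^\ell s_j^k\Psi_k(x),\qquad
\Delta_j^{(3)}=\sigma(x^\top\cW(g_j,s_j))-\sigma(x^\top g_j)-\Psi(x,s_j).
\]
For the first two terms we show that $\E_x\|\Delta^{(i)}\|^2\to_P0$. By Markov's inequality, this implies both operator norm bounds.

\paragraph{Term 1.} We have $\E_x\|\Delta^{(1)}\|^2\le C\|W-\bar W\|_F^2\to_P0$ by \eqref{eq:WW}.

\paragraph{Term 2.} By \eqref{eq:xi} and Taylor's theorem, $\hat\cW=\sum_{k\le\ell}s^k\bar\xi_k$ satisfies the differential equation of $\cW$ up to an error of norm at most
\[
\frac{C|s|^{\ell+1}}{\sqrt n}\Big\|\bar r\circ\Big(\one+\sum_{k=1}^\ell|X\bar\xi_k|\Big)^{\circ\ell}\Big\|,
\]
where the absolute values are entrywise. Apply Gr\"onwall's inequality on $[0,T]$ and Lemma \ref{lem:xi}(a). We get $\|\cW-\hat\cW\|\le|s|^{\ell+1}\Xi(g)$, where $\Xi$ does not depend on $s$ and $\E\,\Xi(g)=\tilde O(1)$. Expanding $\sigma(x^\top\hat\cW)$ in $s$ then gives
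\[
\Big\|\Psi(\cdot,s)-\sum_{k=1}^\ell s^k\Psi_k\Big\|\le C|s|^{\ell+1}\,\E_g\Big[\Xi+\Big(1+\sum_k\|\bar\xi_k\|\Big)^{\ell+1}\Big]=|s|^{\ell+1}\tilde O_\sP(1).
\]
Hence $\E_x\|\Delta^{(2)}\|^2=\tilde O_\sP(N\tau^{2\ell+2})\to_P0$.

\paragraph{Term 3.} Condition on $\cD$, $u$ and $\tilde X$. The columns $Y_j$ of $\Delta^{(3)}(\tilde X)$ are independent and centered, and $\|Y_j\|\le C\delta\|\tilde X\|_\op$. For a unit vector $e$, the gradient of $e^\top Y_j$ in $g=g_j$ is
\[
(D_g\cW-I)^\top\tilde X^\top[e\circ\sigma'(\tilde X\cW)]+\tilde X^\top\big[e\circ\big(\sigma'(\tilde X\cW)-\sigma'(\tilde Xg)\big)\big].
\]
By \eqref{eq:nearid} and the Poincar\'e inequality on the sphere,
\[
\|\E_gY_jY_j^\top\|_\op\le\frac Cd\|\tilde X\|_\op^2\big(\delta^2+\E_g\|\tilde X(\cW-g)\|_\infty^2\big).
\]
The map $\cW$ is independent of $\tilde X$, so $\E_{\tilde X}\|\tilde X(\cW-g)\|_\infty^4\le C\delta^4\log^2n$. Apply (F2) to the matrices $Y_jY_j^\top$ and average over $\tilde X$. This gives
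\[
\E\|\Delta^{(3)}(\tilde X)\|_\op^2\le Cn\delta^2\log n=o(n).
\]
By Jensen's inequality, $\|\E_x\Delta^{(3)}\Delta^{(3)\top}\|_\op\le\E_{\tilde X}\|\Delta^{(3)}(\tilde X)\|_\op^2/\tilde n\to_P0$.

\paragraph{Identification of $\Psi_k$.} We use the two-copy argument of \cite{DF}. Let $\Omega_{ij}$ and $\Omega'_{ij}$ be the limits of $\langle\xi_i(g),\xi_j(g)\rangle$ and $\langle\xi_i(g),\xi_j(g')\rangle$ from Lemma \ref{lem:gram}. Given $\cD$, let $\eta\in\R^{\ell+1}$ be an independent centered Gaussian vector with covariance $\E_g\langle\xi_i-\beta_i,\xi_j-\beta_j\rangle$. The variance of $\sum_is^i\eta_i$ is $\sum_{i\le\ell}s^iq_i+O(s^{\ell+1})$, so
\[
P_k(x)=\E_\eta\Lambda_k(\beta_0^\top x+\eta_0,\dots,\beta_\ell^\top x+\eta_\ell).
\]
Thus each of $\|\Psi_k\|^2$, $\langle\Psi_k,P_k\rangle$ and $\|P_k\|^2$ has the form $\E[\Lambda_k(Y)\Lambda_k(Y')\mid\cD]$. Here $Y$ is either $(x^\top\bar\xi_i(g))_i$ or $(\beta_i^\top x+\eta_i)_i$, and $Y'$ is one of the same expressions with independent copies $g',\eta'$ and the same $x$.

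Given $(\cD,g,g')$, the pair $(Y,Y')$ is centered Gaussian. In all three cases, by \eqref{eq:ximom} and Lemma \ref{lem:gram}, its covariance converges on $\cE$, in every $L^p$, to
\[
\begin{pmatrix}\Omega&\Omega'\\ \Omega'&\Omega\end{pmatrix}.
\]
The Gaussian expectation of $\Lambda_k(Y)\Lambda_k(Y')$ is a continuous and polynomially bounded function of the covariance. So the three quantities have the same limit, and $\|\Psi_k-P_k\|\to_P0$.

Finally, multiplying \eqref{eq:decomp} by $u^\top/(\tau N)$ gives
\[
f_W=\sum_{k=1}^\ell\tau^{k-1}\frac{u^\top u^{\circ k}}N\Psi_k+\frac{u^\top\Delta}{\tau N}.
\]
Since $\|u\|/(\tau N)\to_P0$, we conclude that $\|f_W-P_1\|\to_P0$.

\subsection{Proof of part (c)}

Let $A=[u,\dots,u^{\circ\ell}]/\sqrt N$ and $M=[\Psi_1(\tilde X),\dots,\Psi_\ell(\tilde X)]/\sqrt{\tilde n}$. The columns of $M$ are within $o_\sP(1)$ of $P_k(\tilde X)/\sqrt{\tilde n}$. Both $A^\top A$ and $M^\top M$ converge to positive definite matrices.

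Given $W_0$, the rows of $\sigma(\tilde XW_0^\top)$ are independent, centered and sub-Gaussian with parameter $C\|W_0\|_\op$. So this matrix has norm $O_\sP(\sqrt n)$. By part (b),
\[
F=\sqrt{\tilde nN}\,M\operatorname{diag}(\tau,\dots,\tau^\ell)A^\top+O_\sP(\sqrt n)
\]
in operator norm. The first term has rank $\ell$ and singular values $\Theta_\sP(n\tau^k)$, so Weyl's inequality gives the claims on the singular values. For the subspaces, apply Wedin's theorem \cite{Wed} to the sum of the first $k$ rank-one terms. Its $k$-th singular value is $\Theta_\sP(n\tau^k)$, while the rest of $F$ has norm $O_\sP(n\tau^{k+1}+\sqrt n)=o_\sP(n\tau^k)$. \qed

\section{Proof of Theorem \ref{thm:risk}}\label{sec:riskproof}

\paragraph{Reduction to the untrained features.} Let $\varphi_0(x)=\sigma(W_0x)$, let $A$ be as above, and let $\Pi_\perp$ project onto the orthogonal complement of its columns. Change variables from $(a_0,a)$ to $(\theta,a_\perp)$, where $\theta_0=a_0$, $\theta_k=\tau^ka^\top u^{\circ k}$ and $a_\perp=\Pi_\perp a$. Then $a=a_\perp+a_\theta$, with
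\[
a_\theta=A(A^\top A)^{-1}z_\theta,\qquad z_\theta=\Big(\frac{\theta_k}{\sqrt N\tau^k}\Big)_{1\le k\le\ell}\to\Big(0,\dots,0,\frac{\theta_\ell}\varsigma\Big).
\]
By \eqref{eq:decomp}, the predictor is
\[
a^\top\varphi_0+\sum_{k=0}^\ell\theta_kP_k+\Big[\sum_{k=1}^\ell\theta_k(\Psi_k-P_k)+a^\top\Delta\Big].
\]
Both the $L^2$ norm of the bracket and its root mean square on $\tilde X$ are $o_\sP(1)(\|\theta\|+\|a_\perp\|)$.

Let $\mathcal J(\theta,a_\perp)$ be the objective in \eqref{eq:ridge} with the bracket deleted. The Hessians and the linear terms of the two quadratic objectives differ by $o_\sP(1)$. Moreover, $\|\varphi_0(\tilde X)\|_\op\le C\sqrt{\tilde n}$ with probability tending to one, and the limiting Gram matrix of the $P_k$ is positive definite. Hence, with probability tending to one, for all $a$ and $\theta$,
\[
\frac1{\tilde n}\Big\|\varphi_0(\tilde X)a+\sum_k\theta_kP_k(\tilde X)\Big\|^2+\lambda\|a\|^2\ge c(\|a\|^2+\|\theta\|^2).
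\]
So $\mathcal J$ is uniformly strongly convex. The two minimizers are therefore $O_\sP(1)$ and differ by $o_\sP(1)$. The same is true of the two minima and of the two test errors. It suffices to analyze $\mathcal J$.

\paragraph{The problem for fixed $\theta$.} Up to the additive constant $\lambda\|a_\theta\|^2$, minimizing $\mathcal J$ over $a_\perp$ is ridge regression with features $\Pi_\perp\varphi_0$ and response $h_\theta-a_\theta^\top\varphi_0+\sigma_\ep\ep$. Given $(\cD,W_0,u)$, this is the setting of Lemma \ref{lem:ridge}. By Lemma \ref{lem:lin}, the limiting spectral distribution is the image of $\mu_\psi$ under $\varrho$.

Let $b=\E_x[\varphi_0h_\theta]$ and $G=(\Sigma_0+\kappa)^{-1}$. The population minimum in that lemma, plus $\kappa\|a_\theta\|^2$, equals
\begin{multline}\label{eq:pop}
\min_{A^\top a=z_\theta}\big\{\sigma_\ep^2+\|h_\theta-a^\top\varphi_0\|^2+\kappa\|a\|^2\big\}\\
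=\sigma_\ep^2+\|h_\theta\|^2-b^\top Gb+(z_\theta-A^\top Gb)^\top(A^\top GA)^{-1}(z_\theta-A^\top Gb).
\end{multline}

We now compute the limit of \eqref{eq:pop}. The function $h_\theta$ is independent of $(W_0,u)$. It depends on $x$ only through $V^\top x$, where $V$ is an orthonormal basis of the span of $B,\beta_1,\dots,\beta_\ell$. Let $v=\E_x[xh_\theta]$, so that $\|v\|=\|\Pi_1h_\theta\|$. The function $\E[H_k(g_j^\top x)\mid V^\top x]$ lies in the range of $\Pi_k$ and has norm $\sqrt{k!}\,\|V^\top g_j\|^k$. Hence
\[
|b_j-c_1g_j^\top v|\le c_{>1}\|h_\theta\|\,\|V^\top g_j\|^2,\qquad\text{and so}\qquad\|b-c_1W_0v\|^2=O_\sP(N/d^2).
\]
Multiplying $W_0$ on the right by an orthogonal matrix preserves its law and does not change $\Sigma_0$. We may thus treat $v$ as having a uniformly random direction. It follows that $A^\top Gb\to_P0$ and
\[
b^\top Gb=\|v\|^2\,\frac{c_1^2}d\tr(W_0^\top GW_0)+o_\sP(1)=\chi(\kappa)\|\Pi_1h_\theta\|^2+o_\sP(1).
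\]

Next, let $G_1=(c_1^2W_0W_0^\top+c_{>1}^2+\kappa)^{-1}$. Its law is invariant under conjugation by a diagonal matrix of independent random signs. Concentration of quadratic forms in independent centered variables then gives
\[
\tfrac1N(u^{\circ j})^\top G_1u^{\circ k}\to_Pm(\kappa)\,\E Z^{j+k},\qquad0\le j,k\le\ell .
\]
By Lemma \ref{lem:lin}, $G^{-1}=G_1^{-1}+2c_2^2\one\one^\top/d+o_\sP(1)$. The Sherman--Morrison formula yields $A^\top GA\to_P\Gamma(\kappa)$. This matrix is invertible, because
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa)\succeq m(\kappa)\big(\operatorname{Cov}(Z^j,Z^k)\big)_{j,k\le\ell}\succ0 .
\end{equation}
So \eqref{eq:pop} converges in probability to $\Phi_\theta(\kappa)$.

\paragraph{Optimizing over $\theta$.} We apply Lemma \ref{lem:ridge} conditionally, along subsequences on which its hypotheses hold almost surely. Its population limit is $\Phi_\theta(\kappa)-\kappa\lim\|a_\theta\|^2$. The subtracted term cancels against $\lambda\|a_\theta\|^2$ in the objective, and it does not affect $\Phi-\kappa\Phi'$. Thus, for each $\theta$,
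\[
\min_{a_\perp}\mathcal J(\theta,a_\perp)\to_P\frac\lambda\kappa\Phi_\theta(\kappa),
\]
and the corresponding test error converges to $\kappa'(\lambda)(\Phi_\theta-\kappa\,\partial_\kappa\Phi_\theta)$.

Both quantities are quadratic polynomials in $\theta$, so their coefficients converge. Since $\chi<1$, the function $\Phi_\theta$ is strongly convex in $\theta$. Hence the minimizing $\theta$ converges to the minimizer of $\Phi_\theta$, at which $\partial_\kappa\Phi_\theta=\Phi'$. Finally, differentiating the equation for $\kappa$ gives $1/\kappa'=1-\gamma\int\varrho^2/(\varrho+\kappa)^2d\mu_\psi$. \qed

\section{Proofs of the Remaining Results}

The following is a standard dimension argument; see, e.g., \cite{KMS}.

\begin{lemma}\label{lem:kernel}
Let $f_\star$ be single-index, with $\beta_\star$ uniform on the sphere. Let $\mathcal S\subset L^2$ be a subspace of dimension $D=o(d^2)$ that is independent of $\beta_\star$. Then $\inf_{f\in\mathcal S}\|f_\star-f\|^2\ge\|\Pi_{>1}f_\star\|^2-o_\sP(1)$.
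\end{lemma}
\begin{proof}
Let $h_\beta=\Pi_{>1}\sigma_\star(\beta^\top\cdot)$. The operator $\E[h_\beta\otimes h_\beta]$ has squared Hilbert--Schmidt norm
\[
\E\langle h_\beta,h_{\beta'}\rangle^2\le C\,\E(\beta^\top\beta')^4=O(d^{-2}).
\]
So the projection of $h_{\beta_\star}$ onto $\Pi_{>1}\mathcal S$ has expected squared norm $O(\sqrt D/d)=o(1)$. Now use $\|f_\star-f\|\ge\|\Pi_{>1}(f_\star-f)\|$.
\end{proof}

For a kernel method, $\mathcal S$ is the span of the kernel functions centered at the sample inputs.

By \eqref{eq:pop}, $\Phi$ is non-decreasing and concave. By \eqref{eq:Phi}, $\Phi\ge\sigma_\ep^2+\|\Pi_{>\ell}\tilde f_\star\|^2$. Since $\kappa'\ge1$ and $\Phi(0+)\le\Phi-\kappa\Phi'\le\Phi$, we obtain
\begin{equation}\label{eq:sandwich}
\sigma_\ep^2+\|\Pi_{>\ell}\tilde f_\star\|^2\le\cR\le\kappa'(\lambda)\,\Phi_\theta(\kappa)\qquad\text{for every }\theta .
\end{equation}
If $\gamma<1$, then $\kappa'\le1/(1-\gamma)$ and $\kappa\le\lambda/(1-\gamma)$. For any $\gamma$, we have $\kappa'\to1$ as $\lambda\to\infty$. In the next two proofs, inner products of the $\beta_k$ and $P_k$ stand for their limits.

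\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Part (a) is \eqref{eq:sandwich} with $\ell=1$. For (b), let $\theta_2$ be free, choose $\theta_0$ so that $h_\theta$ has limiting mean zero, and set the other coordinates to zero. Then
\[
\Phi_\theta=\cR_{\rm ker}-4\theta_2c_2c_{\star,2}\langle\beta_\star,\beta_1\rangle^2+2\theta_2^2c_2^2\|\beta_1\|^4+(1-\chi)\|\Pi_1h_\theta\|^2+\frac{\theta_\ell^2}{\varsigma^2}[\Gamma^{-1}]_{\ell\ell}.
\]
The inner products here do not depend on $\psi$ or $\gamma$. For $\psi<1$, the law $\mu_\psi$ has mass $1-\psi$ at zero, and mass $\psi$ above $(\psi^{-1/2}-1)^2$. So as $\psi,\gamma\to0$, we have $\chi\to1$ and $\kappa'\to1$, while $m(\kappa)$ stays bounded below.

If $\alpha>1/4$, the last term of $\Phi_\theta$ is zero. Optimizing over $\theta_2$ gives the gain $2c_{\star,2}^2\cos^4\vartheta$, which is positive by Theorem \ref{thm:features}(a). If $\alpha=1/4$, the last term is at most $C\theta_2^2$ by \eqref{eq:Gamma}. A small $\theta_2$ of the right sign then still gives a fixed positive gain. In both cases \eqref{eq:sandwich} completes the proof.
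\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stairs}]
The lower bound is \eqref{eq:sandwich}, and it proves (a) for $k>\ell$. For $k\le\ell$, we have $\langle\tilde f_\star,P_k\rangle=k!c_k\langle\beta_\star,\beta_1\rangle^k\ne0$. So for all $\kappa$,
\[
\Phi(\kappa)\le\sigma_\ep^2+k!-\langle\tilde f_\star,P_k\rangle^2/\|P_k\|^2 .
\]
Taking $\lambda$ large in \eqref{eq:sandwich} proves (a).

For (b), note that at a fixed finite time, the constants in Lemma \ref{lem:xi}(a) for the drive $r^\circ$ are uniform over $\phi\le1$. So is the lower bound \eqref{eq:overlap}. In particular, the limits of $\|\beta_k\|$ and $q_k$ are uniformly bounded, and $\beta_k=X^\top z/n$ with $z$ uniformly tame.

Each of the $d$ coordinates of $X^\top z^M/n$ is $CM/\sqrt n$-Lipschitz in $\cD$. By (F1), with $M=\phi^{-1/4}$,
\[
\E\|\beta_k-\E\beta_k\|^2\le C\big(M^2d/n+M^{-2}\big)\le C\sqrt\phi .
\]
The vector $\E\beta_k$ is fixed by every orthogonal map that fixes $\beta_\star$, so it is parallel to $\beta_\star$.

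Let $\check P_k$ be obtained from \eqref{eq:P} by projecting every $\beta_i$ onto $\beta_\star$, and let $\check P_0=1$. Then $\|P_k-\check P_k\|^2\le C\sqrt\phi$. Each $\check P_k$ is a polynomial of degree $k$ in $\beta_\star^\top x$ with bounded coefficients. Its leading coefficient is bounded away from zero, by \eqref{eq:overlap}. Hence $\tilde f_\star-\Pi_{>\ell}\tilde f_\star=\sum_k\theta_k\check P_k$ for a bounded $\theta$, and
\[
\Phi_\theta\le\sigma_\ep^2+\|\Pi_{>\ell}\tilde f_\star\|^2+C\sqrt\phi .
\]
Since $\gamma=\phi/\psi\to0$, the claim follows from \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reuse}]
Consider the candidate $a_0=0$, $a=u/(\tau N)$. Since $f_W(X)=y$, its residual is $-\sigma(XW_0^\top)a$. The entries of $u$ are centered and independent of $(X,W_0)$, so the objective at this candidate is $O_\sP(1/(N\tau^2))$. Hence the minimizer satisfies $\|\hat a\|=O_\sP(1/(\tau\sqrt N))=o_\sP(1)$.

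Now multiply \eqref{eq:decomp} by $\hat a^\top$. The terms $\hat a^\top\sigma(W_0x)$ and $\hat a^\top\Delta$ vanish in $L^2$, and the coefficient of $\Psi_k$ is $O_\sP(\tau^{k-1})$. Only $\Psi_1$ remains, and $\|\Pi_{>1}\Psi_1\|\to_P0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onestep}]
The update of \cite{MLHD} is
\[
w_j=g_j+\frac{\tau u_j}nX^\top\Big[\Big(y-\frac1N\sigma(XW_0^\top)u\Big)\circ\sigma'(Xg_j)\Big].
\]
The vector $\sigma(XW_0^\top)u/N$ has norm $O_\sP(1)$, so deleting it changes $W$ by $O_\sP(\tau)$ in Frobenius norm. Thus \eqref{eq:WW} holds with
\[
\cW(g,s)=g+s\xi_1(g),\qquad\xi_1(g)=\frac1nX^\top[y\circ\sigma'(Xg)],\qquad\xi_k=0\ \text{ for }k\ge2 .
\]
The bounds \eqref{eq:nearid} hold on the event $\|y\|_\infty\le\log n$, whose probability tends to one. Lemma \ref{lem:gram} holds, with the same proof, for the constant drive $y$ on $[0,1]$. The proof of \eqref{eq:decomp} in Appendix \ref{sec:partb} uses only these properties.

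It remains to identify the coefficients. We have $\beta_1=c_1X^\top y/n+o_\sP(1)$, so $\langle\beta_1,b_\star\rangle\to_Pc_1\|b_\star\|^2\ne0$. Since $B^\top g\to_P0$ and $\E y_1=0$, the law of large numbers gives $q_1\to_P0$. Given $g$, and without the conditioning on $\cG$, the vector $\xi_1-c_1X^\top y/n$ is the average of the i.i.d.\ vectors $y_i(\sigma'(g^\top x_i)-c_1)x_i$. Their mean tends to zero in norm, and their mean squared norm is $(1+o(1))\,d\nu\,\E y_1^2$. So the constant limit of $q_2$ is $\phi\nu\,\E y_1^2$.

Substituting these values into \eqref{eq:P} gives the stated polynomials, up to $o_\sP(1)$ in $L^2$. Appendix \ref{sec:riskproof} now applies unchanged, with or without the coordinate $\theta_0$.
\end{proof}

\end{document}
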